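\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\E}{\mathbb E}

\title{Secure Strong Coordination Against an Upstream Eavesdropper:\\ A Lower Bound on the Key Rate and Exact Binary Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much secret key two privately randomizing nodes need for secure strong coordination over a finite wiretap channel, and we prove a single-letter lower bound for every target and channel. Suppose that the eavesdropper sees the channel input and that the capacity per action is fixed above the mutual information of the target. Then the bound is exactly the infimum of the key rate over all such channels and bandwidth ratios. For doubly symmetric binary actions we evaluate the bound through a new entropy inequality. This gives the exact key rate for every legitimate channel whose input the eavesdropper sees, and there channel noise saves no key. It also gives the exact key rate for the reversely physically degraded binary symmetric wiretap channel, used once per action, where uncoded transmission is optimal and can strictly beat separation.
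\end{abstract}

\section{Introduction}

In strong coordination, distant nodes produce actions whose joint law is close in total variation to a prescribed i.i.d.\ law~\cite{cpc,cuff}. If the actions must also be hidden from an eavesdropper, the common randomness of the nodes serves as a secret key. The optimal key rate is known for noiseless public links~\cite{cuff,satpathy}.

Cervia, Bassi and Skoglund~\cite{cbs} studied this problem over a noisy wiretap channel. They gave an inner bound based on separation. They proved it tight when the decoder reproduces the source and its channel is more capable than the eavesdropper's. For targets whose output is a random function of the source, the exact results we know of assume that the eavesdropper sees the decoder's observation~\cite{thesis} or that the legitimate channel is deterministic~\cite{ros}. In neither case does the decoder receive any noise that is hidden from the eavesdropper.

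Hidden noise matters because it can become part of the randomness of the actions and so replace key. We ask how much key it can replace. Our main interest is an \emph{upstream} eavesdropper, who taps the signal before all or part of the noise is added. The secrecy capacity is then zero, so the scheme of~\cite{cbs} gains nothing from the noise.

We first prove a lower bound for all targets and channels (Theorem~\ref{th:outer}). Next we let the eavesdropper see the channel input. For every target, and every capacity per action above its mutual information, we determine the best and the worst key rate over all channels and bandwidth ratios (Theorem~\ref{th:range}). Finally, we show that these two rates coincide for doubly symmetric binary actions (Theorem~\ref{th:binary}). This yields the exact key rate for such actions over three families of noisy channels (Corollary~\ref{cor:exact}). We do not determine the region for an arbitrary pair of target and channel.

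Section~\ref{sec:prel} collects notation and standard tools. Section~\ref{sec:model} gives the model and the results and relates them to earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prel}

Alphabets are finite, and information is in nats unless bits are specified. We write $X^t=(X_1,\dots,X_t)$ and $X_t^n=(X_t,\dots,X_n)$. The symbol $\mathbb V$ denotes total variation distance (half the $\ell_1$ distance), and $\mathbb D$ denotes relative entropy. A \emph{sign} is a $\{\pm1\}$-valued random variable. Put
\[
\phi(a)=\tfrac{1+a}{2}\ln(1+a)+\tfrac{1-a}{2}\ln(1-a),\qquad \tau(a)=\phi'(a)=\operatorname{artanh}a .
\]
A sign with mean $a$ has entropy $\ln2-\phi(a)$. We use three standard facts.

\begin{lem}[Continuity of entropy {\cite[Thm.~17.3.3]{ct}}]\label{lem:cont}
If $P,P'$ are distributions on $N$ points and $\varepsilon=\mathbb V(P,P')\le1/4$, then $|H(P)-H(P')|\le2\varepsilon\ln\frac{N}{2\varepsilon}$.
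\end{lem}

\begin{lem}[Soft covering and channel coding]\label{lem:codes}
Fix $P_{AB}$. Draw $e^{mR+o(m)}$ independent codewords from $P_A^{\otimes m}$, and send a uniformly chosen one through $P_{B|A}^{\otimes m}$.
\begin{enumerate}
\item[(i)] If $R>I(A;B)$, the expected total variation distance between the output law and $P_B^{\otimes m}$ is exponentially small in $m$~\cite[Lemma~IV.1]{cuff}.
\item[(ii)] If $R<I(A;B)$, the expected error probability of maximum likelihood decoding is exponentially small. At every rate below capacity there are also codes with exponentially small maximal error~\cite[Ch.~5]{gallager}.
\end{enumerate}
\end{lem}

\begin{lem}[Exponential families {\cite[Ch.~3]{wj}}]\label{lem:exp}
Let $P$ be a positive distribution on $\{\pm1\}^2$. Let $D(\alpha,\beta)$ be the minimum of $\mathbb D(\pi\|P)$ over all $\pi$ whose two means are $\alpha$ and $\beta$. For $(\alpha,\beta)\in(-1,1)^2$ the minimizer is $\pi(u,v)\propto P(u,v)e^{\xi u+\eta v}$ for a unique $(\xi,\eta)$. On this open square $D$ is smooth, $\nabla D=(\xi,\eta)$, and $\nabla^2D$ is the inverse of the covariance matrix of $\pi$.
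\end{lem}

\section{System Model and Main Results}\label{sec:model}

\subsection{System Model}

The encoder observes $U^n\sim\bar P_U^{\otimes n}$. It shares with the decoder an independent key $C$, uniform on $\lceil e^{nR_0}\rceil$ values. From $(U^n,C)$ it forms $X^m$, where $m=\lceil\kappa n\rceil$, and sends it over a memoryless channel $\bar P_{YZ|X}$. The decoder forms $V^n$ from $(Y^m,C)$, and the eavesdropper observes $Z^m$. We assume that $\Capa=\max_{P_X}I(X;Y)$ is positive.

The model of~\cite{cbs} has bandwidth ratio $\kappa=1$. Its encoder and decoder are written as deterministic maps, but its coding scheme randomizes at both nodes. We therefore allow private randomness at both nodes. Our lower bounds hold in particular for deterministic codes.

\begin{defi}[{\cite{cbs}}]
A pair $(\bar P_{V|U},R_0)$ is achievable if some sequence of codes satisfies
\[
\mathbb V\big(P_{U^nV^n},\bar P_{UV}^{\otimes n}\big)\to0
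\qquad\text{and}\qquad I(U^nV^n;Z^m)\to0 .
\]
The region $\mathcal S$ is the closure of the set of achievable pairs. For a given target, $R_0^*$ is the least $R_0$ with $(\bar P_{V|U},R_0)\in\mathcal S$, or $\infty$ if there is none.
\end{defi}

The input is \emph{exposed} if $X$ is a function of $Z$. A \emph{cut} of the channel is a finite random variable $S$, specified by a kernel $P_{S|XYZ}$, such that $P_{SY|X}=P_{S|X}P_{Y|S}$ for some kernel $P_{Y|S}$. Both $S=X$ and $S=Y$ are always cuts. If $Y$ is a physically degraded version of $Z$, then $S=Z$ is a cut too.

\subsection{Main Results}

\subsubsection{General targets}

For $(U,V)\sim\bar P_{UV}$ define
\begin{align}
\Gamma(R)&=\min\{I(UV;W):\ U-W-V,\ \ I(U;W)\le R\},\label{eq:Gamma}\\
K(R)&=\min\{I(UV;QW):\ U-(Q,W)-V,\ \ I(U;Q)+I(V;W|Q)\le R\},\label{eq:K}
\end{align}
with $\min\emptyset=\infty$. Auxiliary alphabets of size $|\mathcal U||\mathcal V|+2$ suffice (Lemma~\ref{lem:prop}). The function $\Gamma$ is the key rate for a noiseless public link of rate $R$~\cite{cuff}. Taking $W$ constant in~\eqref{eq:K} shows that $K\le\Gamma$.

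\begin{theo}\label{th:outer}
If $(\bar P_{V|U},R_0)\in\mathcal S$, then there is an input distribution $P_X$ such that every cut $S$ satisfies
\begin{equation}\label{eq:outer}
R_0\ \ge\ \max\big\{\Gamma\big(\kappa I(X;S)\big),\,K\big(\kappa I(S;Y)\big)\big\}-\kappa I(XY;S|Z).
\end{equation}
\end{theo}
\begin{IEEEproof}See Section~\ref{sec:outer}.\end{IEEEproof}

For an exposed input, the cut $S=X$ gives $R_0^*\ge K(\kappa\Capa)$. The next result shows that no better bound in terms of $\kappa\Capa$ exists.

\begin{theo}\label{th:range}
Fix a target and a number $R>I(U;V)$. Over all wiretap channels with exposed input and all ratios $\kappa$ such that $\kappa\Capa=R$,
\[
\inf R_0^*=K(R)\qquad\text{and}\qquad\max R_0^*=\Gamma(R).
\]
\end{theo}
\begin{IEEEproof}See Section~\ref{sec:range}.\end{IEEEproof}

Thus $\Gamma(R)-K(R)$ is the supremum of the key rate that noise can save against an eavesdropper who sees the input. The channels that approach it in our proof depend on the target and have large alphabets and small $\kappa$. We do not claim the same infimum for $\kappa=1$.

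\begin{rem}
The saving can be positive. Let $U$ be a uniform bit, and let $V$ erase it with probability $1/2$. Constant $Q$ and $W=U$ give $K(R)\le1$ bit for all $R\ge I(U;V)$. At $R=I(U;V)$, any $W$ in~\eqref{eq:Gamma} has $P_{U|W}=P_{U|V}$ almost surely and hence determines $V$. So $\Gamma(R)=H(V)=3/2$ bits there. By Lemma~\ref{lem:prop}, a gap remains for slightly larger $R$.
\end{rem}

\subsubsection{Doubly symmetric binary actions}

Now let $U,V$ be uniform signs with $\E[UV]=\rho\in(0,1)$. Put $\gamma_\rho(R)=\infty$ for $R<\phi(\rho)$. Otherwise let $a$ be the largest number in $[\rho,\sqrt\rho]$ with $\phi(a)\le R$, and put
\[
\gamma_\rho(R)=\phi(a)+\phi(\rho/a)-\phi(\rho).
\]

\begin{theo}\label{th:binary}
For this target, $K(R)=\Gamma(R)=\gamma_\rho(R)$ for every $R\ge0$.
\end{theo}
\begin{IEEEproof}See Section~\ref{sec:binary}.\end{IEEEproof}

\begin{cor}\label{cor:exact}
For this target the following hold. The noises $N,N_1,N_2$ are independent signs, independent of the input sign $X$.
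\begin{enumerate}
\item[(i)] For every $\kappa$ and every wiretap channel with exposed input, on arbitrary finite alphabets,
\[
R_0^*=\gamma_\rho(\kappa\Capa).
\]
\item[(ii)] Let $\kappa=1$, $Z=XN_1$ and $Y=ZN_2$, with $\E N_j=\sigma_j\in(0,1]$. If $\rho>\sigma_1\sigma_2$, then $R_0^*=\infty$. Otherwise
\[
R_0^*=\phi(a)+\phi(\rho/a)-\phi(\rho),\qquad a=\min\{\sigma_1,\sigma_2,\sqrt\rho\}.
\]
\item[(iii)] Let $\kappa=1$ and $Y=XN$ with $\E N=\rho$. Let $\bar P_{YZ|X}=\bar P_{Y|X}\bar P_{Z|X}$ with $\bar P_{Z|X}$ arbitrary. Then $R_0^*=I(X;Z)$, evaluated at uniform $X$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}See Section~\ref{sec:cor}.\end{IEEEproof}

\begin{rem}
In (ii), fix the legitimate channel, that is, the product $\sigma_1\sigma_2$, and move the tap along the line. The key rate is symmetric in $\sigma_1$ and $\sigma_2$. A tap at the transmitter costs exactly as much as a tap at the receiver, and a tap at the midpoint costs least.
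\end{rem}

\subsection{Comparison with Previous Results}

For $\kappa=1$, the inner bound of~\cite[Thm.~1]{cbs} achieves the key rate
\[
I(UV;W_1)+I(W_2;Z)-I(W_2;Y),
\]
where $U-W_1-V$, $W_2-X-(Y,Z)$ and $I(U;W_1)\le I(W_2;Y)$. In cases (i) and (ii) we have $I(W_2;Z)\ge I(W_2;Y)$, so this rate is at least $\Gamma(\Capa)$. The rate $\Gamma(\Capa)$ is reached by following the public-link code of~\cite{cuff} with an ordinary channel code. In case (i), Corollary~\ref{cor:exact} shows that nothing more can be gained. In case (ii), both schemes are strictly suboptimal whenever $\sigma_1,\sigma_2<1$ and $\rho\le\sigma_1\sigma_2<\sqrt\rho$, since $\phi(a)+\phi(\rho/a)$ strictly decreases on $[\rho,\sqrt\rho]$.

The closest converse for randomized targets is that of Ramachandran, Oechtering and Skoglund~\cite[Thm.~2]{ros}. With one encoder and an upstream eavesdropper it gives no more than $R_0\ge I(U;V)$, as one sees by choosing $V$ as its auxiliary variable. For example, take (ii) with crossover probabilities $0.05$ and $0.2$ on the two hops and $0.23$ for the target.

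\begin{center}
\begin{tabular}{lc}
\hline
 & key rate (bits)\\
\hline
Inner bound of~\cite{cbs} & 1.492\\
Public-link code~\cite{cuff} with a channel code & 1.000\\
Exact value, Corollary~\ref{cor:exact}(ii) & 0.770\\
Wyner's common information~\cite{wyner} & 0.649\\
Outer bound of~\cite{ros} & at most 0.222\\
\hline
\end{tabular}
\end{center}

The cut $S=Y$ in Theorem~\ref{th:outer} gives $R_0\ge\Gamma(\kappa I(X;Y))-\kappa H(Y|Z)$. This recovers the converses for $Z=Y$~\cite[Thm.~4.15]{thesis} and for one deterministic legitimate link~\cite[Thm.~3]{ros}. The new term is $K$, which accounts for the noise added after the cut. Recent work on the related secure rate-distortion-perception problem~\cite{ag} has an inner bound for noisy channels, and a separation theorem when common randomness is plentiful.

The function $K$ extends a quantity from secret key generation. Under $U-(Q,W)-V$, the chain rule gives
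\begin{equation}\label{eq:tyagi}
I(U;Q)+I(V;W|Q)=I(U;V)+I(U;Q|V)+I(V;W|QU).
\end{equation}
Hence $K(I(U;V))$ is Tyagi's two-round interactive common information, with the holder of $V$ speaking first~\cite{tyagi}. At this endpoint, Theorem~\ref{th:binary} follows from his result on binary symmetric sources. For $R\ge\phi(\sqrt\rho)$ it follows from Wyner's~\cite{wyner}. The new content of Theorem~\ref{th:binary} is the lower bound on $K$ in between, where the last two terms of~\eqref{eq:tyagi} need not vanish.

Several tools are borrowed. Our choice of auxiliary variable in the converse follows Kaspi~\cite{kaspi} and~\cite{tyagi}. Cuts are in the spirit of the intermediate variables of~\cite{haddadpour} and the auxiliary receivers of~\cite{gn}. Lemma~\ref{lem:hybrid} is the hybrid scheme of~\cite{haddadpour} with the eavesdropper's output adjoined, as in~\cite[Sec.~IV-A]{cbs}. The minimum relative entropy of a coupling is studied in~\cite{yt}, and tilted binary symmetric laws are used in~\cite{lcv} to analyze interactive key generation.

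\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:outer}}\label{sec:outer}

\begin{lem}\label{lem:prop}
The minima in~\eqref{eq:Gamma} and~\eqref{eq:K}, when finite, are attained with alphabets of size at most $|\mathcal U||\mathcal V|+2$. Both functions are jointly lower semicontinuous in $(\bar P_{UV},R)$. They are convex and nonincreasing in $R$, and finite exactly for $R\ge I(U;V)$.
\end{lem}
\begin{IEEEproof}
Consider $K$. For each $q$, apply Carath\'eodory's theorem to $P_{W|Q=q}$, preserving $P_{UV|Q=q}$, $H(UV|W,Q=q)$ and $H(V|W,Q=q)$. Then apply it to $P_Q$, preserving $P_{UV}$, $H(UV|QW)$ and $I(V;W|Q)-H(U|Q)$. Each step preserves $|\mathcal U||\mathcal V|+1$ averages. Each step only reweights existing product laws $P_{UV|Q=q,W=w}$, so the Markov chain survives. With bounded alphabets, compactness gives attainment and lower semicontinuity.

Convexity follows by including a time-sharing variable in $Q$. Identity~\eqref{eq:tyagi} shows that $R\ge I(U;V)$ is necessary for finiteness, and $Q=V$ with constant $W$ shows that it is sufficient. The argument for $\Gamma$ is the same with one auxiliary variable.
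\end{IEEEproof}

Let $(\bar P_{V|U},R_0)\in\mathcal S$. A diagonal argument gives codes with $n\to\infty$ whose key rates tend to $R_0$, whose targets tend to $\bar P_{V|U}$, and whose coordination errors and leakages tend to zero. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. By Lemma~\ref{lem:cont},
\begin{equation}\label{eq:approx}
P_{U_TV_T}\to\bar P_{UV},\qquad H(U^nV^n)=nH(U_TV_T)+o(n).
\end{equation}
Pass to a subsequence along which the average input law $\frac1m\sum_jP_{X_j}$ converges, and call the limit $P_X$. Single-letter channel quantities below are evaluated at $P_X$.

\subsubsection{Bounds on the channel side}

Fix a cut. Generate each $S_j$ from $(X_j,Y_j,Z_j)$ with fresh randomness. The law of $(U^n,C,X^m,S^m,Y^m,V^n)$ is
\[
\bar P_U^{\otimes n}\,P_C\,P_{X^m|U^nC}\,P_{S|X}^{\otimes m}\,P_{Y|S}^{\otimes m}\,P_{V^n|Y^mC}.
\]
In particular,
\begin{equation}\label{eq:markov}
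U^n-(C,S^m)-V^n .
\end{equation}
Data processing, memorylessness and concavity of entropy give
\begin{align}
I(U^n;S^m|C)&\le H(S^m)-\textstyle\sum_jH(S_j|X_j)\le n\kappa I(X;S)+o(n),\label{eq:c1}\\
I(V^n;S^m|C)&\le H(Y^m)-\textstyle\sum_jH(Y_j|S_j)\le n\kappa I(S;Y)+o(n).\label{eq:c2}
\end{align}
Moreover,
\begin{align}
I(U^nV^n;CS^m)&\le I(U^nV^n;Z^m)+I(U^nV^n;C|Z^m)+I(U^nV^n;S^m|CZ^m)\nonumber\\
&\overset{(a)}{\le}nR_0+H(S^m|Z^m)-\textstyle\sum_jH(S_j|X_jY_jZ_j)+o(n)\nonumber\\
&\overset{(b)}{\le}nR_0+n\kappa I(XY;S|Z)+o(n).\label{eq:c3}
\end{align}
Here $(a)$ uses secrecy, the size of the key and the construction of $S^m$. Step $(b)$ uses the concavity of $H(S|Z)$ in the input law.

\subsubsection{Single-letterization on the action side}

Put
\[
Q=(T,C,V^{T-1},U_{T+1}^n),\qquad W=S^m .
\]
By~\eqref{eq:markov} we have $U_T-(Q,W)-V_T$. The same Markov chain and the chain rule give
\[
nH(U_T|QW)=H(U^n|CS^m),\qquad nH(V_T|QW)=H(V^n|CS^m).
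\]
A telescoping sum gives
\[
n\big[H(V_T|Q)-H(U_T|Q)\big]=\sum_{t=1}^n\big[H(V^tU_{t+1}^n|C)-H(V^{t-1}U_t^n|C)\big]=H(V^n|C)-H(U^n|C).
\]
Also $nH(U_T)=H(U^n|C)$, since the source is i.i.d.\ and independent of the key. Combining these identities with~\eqref{eq:approx} and~\eqref{eq:markov}, we obtain
\begin{align*}
nI(U_T;QW)&=I(U^n;S^m|C),\\
n\big[I(U_T;Q)+I(V_T;W|Q)\big]&=I(V^n;S^m|C),\\
nI(U_TV_T;QW)&=I(U^nV^n;CS^m)+o(n).
\end{align*}

Use $(Q,W)$ as the single auxiliary variable in~\eqref{eq:Gamma}, and as the pair in~\eqref{eq:K}, for the target $P_{U_TV_T}$. By~\eqref{eq:c1}--\eqref{eq:c3}, both $\Gamma(\kappa I(X;S)+o(1))$ and $K(\kappa I(S;Y)+o(1))$ for this target are at most $R_0+\kappa I(XY;S|Z)+o(1)$. Lower semicontinuity gives~\eqref{eq:outer}.\hfill\IEEEQED

\begin{rem}
The proof uses only $I(U^nV^n;Z^m)=o(n)$. All our exact rates are therefore unchanged under weak secrecy.
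\end{rem}

\subsection{Proof of Theorem~\ref{th:range}}\label{sec:range}

\subsubsection{Two known schemes}

We include short proofs of the versions that we need.

\begin{lem}[Hybrid coding]\label{lem:hybrid}
Let $\kappa=1/k$ for an integer $k$. Consider a law
\[
\bar P_U^{\otimes k}\,P_{AX|U^k}\,\bar P_{YZ|X}\,P_{V^k|AY}
\]
under which $(U^k,V^k)\sim\bar P_{UV}^{\otimes k}$ is independent of $Z$. Suppose that $I(A;U^k)<I(A;Y)$, or that both are zero. Then every $R_0>0$ with
\[
kR_0>I(A;U^kV^kZ)-I(A;Y)
\]
is achievable, with $P_{U^nV^nZ^m}$ exponentially close to $\bar P_{UV}^{\otimes n}P_Z^{\otimes m}$.
\end{lem}
\begin{IEEEproof}
The encoder pads the source to length $km$ with private samples, and the extra outputs are discarded. Choose $R'$ with $I(A;U^k)<R'<I(A;Y)$ and $R'+kR_0>I(A;U^kV^kZ)$. If both informations are zero, take $R'=0$. Draw independent codewords from $P_A^{\otimes m}$, indexed by the key $C$ and by a message $M$ with $\lceil e^{mR'}\rceil$ values.

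In an ideal system, $(C,M)$ is uniform, and all other variables are generated letter by letter from the selected codeword under the given law. By Lemma~\ref{lem:codes}, some codebook makes the following exponentially small:
\begin{itemize}
\item the distance of the law of $(C,U^{km})$ from $P_C\bar P_U^{\otimes km}$;
\item the distance of the law of $(U^{km},V^{km},Z^m)$ from the desired product;
\item the probability of error in decoding $M$ from $(C,Y^m)$.
\end{itemize}
When $R'=0$, the first and third quantities are exactly zero.

The actual encoder draws $(M,X^m)$ from its ideal conditional law given $(C,U^{km})$. The decoder estimates $M$ and applies $P_{V^k|AY}$ to the estimated codeword and $Y^m$. The resulting distance from the desired product is at most the sum of the three quantities. Since it is exponentially small, Lemma~\ref{lem:cont} shows that the leakage tends to zero.
\end{IEEEproof}

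\begin{lem}[Separation]\label{lem:sep}
For every target, wiretap channel and $\kappa$, we have $R_0^*\le\Gamma(\kappa\Capa)$.
\end{lem}
\begin{IEEEproof}
Let $W$ attain $\Gamma(\kappa\Capa)<\infty$. We may assume $I(U;W)<\kappa\Capa$. Indeed, we can replace $W$ by an independent copy with small probability before generating $V$, and $\mathcal S$ is closed. Choose integers $k,L$ with $I(U;W)<\frac1k\ln L<\kappa\Capa$.

Apply Lemma~\ref{lem:hybrid} to a public noiseless link $X'=Y'=Z'$ with $L$ letters. Take $A=(W^k,X')$, where $X'$ is uniform and independent of $(U^k,W^k)$. Every $R_0>I(UV;W)$ is then achievable on that link, with the actions exponentially close to independent of the public message.

Send this message over the actual channel with a code of exponentially small maximal error. If the decoder were given the correct message, $Z^m$ would depend on the actions only through the message. Decoding errors change the joint law by an exponentially small amount. Lemma~\ref{lem:cont} completes the proof.
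\end{IEEEproof}

For an exposed input, Theorem~\ref{th:outer} with $S=X$ and Lemma~\ref{lem:sep} give $K(R)\le R_0^*\le\Gamma(R)$. For the channel $Y=Z=X$, the same cut gives $R_0^*\ge\Gamma(R)$. It remains to approach $K(R)$.

\subsubsection{Construction of the channel}

By Lemma~\ref{lem:prop}, $K$ is continuous at $R>I(U;V)$. It therefore suffices to approach $I(UV;QW)$ for any $(Q,W)$ that satisfies $U-(Q,W)-V$ and
\[
I(U;Q)+I(V;W|Q)+\varepsilon<R\qquad\text{for some }\varepsilon>0.
\]

For large $k$, put $k_{qw}=\lceil kP_{QW}(q,w)\rceil$. For each $q$, create a group of $\sum_wk_{qw}$ \emph{slots}. An \emph{arrangement} labels the slots so that exactly $k_{qw}$ slots of group $q$ have label $w$.

The channel input is $X=(X_1,X_2)$. Here $X_1$ is an arrangement, and $X_2$ takes $L=\lceil e^{k(I(U;Q)+\varepsilon)}\rceil$ values. Each slot of group $q$ with label $w$ emits an independent sample from $P_{V|Q=q,W=w}$, and $Y_1$ is the list of these samples. Set $Y=(Y_1,X_2)$ and $Z=X$.

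Capacity is at most the largest divergence of a conditional output law from any fixed output law. Take the fixed law that is uniform on $X_2$ and uses $P_{V|Q=q}$ independently in every slot of group $q$. For large $k$,
\[
\Capa\le\ln L+\sum_{q,w}k_{qw}\,\mathbb D(P_{V|Q=q,W=w}\|P_{V|Q=q})=\ln L+kI(V;W|Q)+O(1)<kR .
\]
We code at ratio $1/k$. Afterwards we raise the ratio to $R/\Capa$ by sending a fixed input in the additional channel uses.

\subsubsection{Choice of the auxiliary variable}

Let $(U_i,Q_i,W_i)$, $i\le k$, be i.i.d.\ with law $P_{UQW}$. Let $X$ be uniform and independent of them. For each $(q,w)$, call the first $k_{qw}$ indices with $(Q_i,W_i)=(q,w)$ \emph{served}, or all such indices if there are fewer. Let $B$ list the unserved indices together with their values $W_i$. The binomial variance bound shows that the expected number of unserved indices is $O(\sqrt k)$. Hence $H(B)=O(\sqrt k\ln k)$.

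Choose $\Pi$ uniformly among the injections that map each served index $i$ to a slot of group $Q_i$ with label $W_i$. For served $i$, let $V_i$ be the sample emitted by slot $\Pi(i)$. For unserved $i$, draw $V_i$ independently from $P_{V|Q=Q_i,W=W_i}$. Put
\[
A_1=(Q^k,B,\Pi),\qquad A=(A_1,X_2).
\]
The sequence $V^k$ is generated from $(A,Y)$, as Lemma~\ref{lem:hybrid} requires.

Given $(U^k,Q^k,W^k,X,\Pi)$, the $V_i$ are independent with laws $P_{V|Q=Q_i,W=W_i}$. Thus $(U^k,Q^k,W^k,V^k)$ is exactly i.i.d.\ with law $P_{UQWV}$ and is independent of $Z=X$. Furthermore,
\begin{equation}\label{eq:mk2}
(U^k,V^k)-(Q^k,W^k)-(A,X).
\end{equation}

\subsubsection{Rate constraints}

The law of $X_1$ is invariant under permutations of the slots within each group. Given $(Q^k,W^k)$, the map $\Pi$ is therefore uniform over all injections of the served indices that respect the groups. This set depends only on $(Q^k,B)$, so
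\begin{equation}\label{eq:small}
I(A_1;W^k|Q^k)\le H(B)=o(k).
\end{equation}
By~\eqref{eq:mk2} and~\eqref{eq:small}, for large $k$,
\[
I(A;U^k)=I(A_1;U^k)\le kI(U;Q)+o(k)<\ln L\le I(A;Y).
\]

Next, $(A_1,X_1)$ determines $W^k$. Hence~\eqref{eq:small} gives
\[
H(X_1|A_1)\ge H(W^k|A_1)\ge kH(W|Q)-o(k).
\]
Counting arrangements gives $H(X_1)\le kH(W|Q)+o(k)$. So $I(A_1;X_1)=o(k)$, and by~\eqref{eq:mk2},
\[
I(A;U^kV^kZ)=I(A;X)+I(A;U^kV^k|X)\le\ln L+o(k)+kI(UV;QW).
\]
Since $I(A;Y)\ge\ln L$, Lemma~\ref{lem:hybrid} gives $R_0^*\le I(UV;QW)+o(1)$ as $k\to\infty$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:binary}}\label{sec:binary}

The proof rests on the following inequality.

\begin{lem}\label{lem:ineq}
Let $0<a<b<1$, and put
\[
\theta=\frac ab,\qquad\mu=\frac{\tau(b)}{a},\qquad\lambda=\frac{b\,\tau(b)}{a\,\tau(a)}-1>0 .
\]
Let $D$ be the function of Lemma~\ref{lem:exp} for $P_\theta(u,v)=(1+\theta uv)/4$. Then, for all $\alpha,\beta\in[-1,1]$,
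\[
F(\alpha,\beta):=(1+\lambda)\big[\phi(\alpha)+\phi(\beta)\big]-\lambda D(\alpha,\beta)-\mu\alpha\beta\ \ge\ (1+\lambda)\phi(a)+\phi(b)-\mu ab .
\]
\end{lem}

We first deduce the theorem and then prove the lemma in three steps.

\subsubsection{Reduction to Lemma~\ref{lem:ineq}}

For $R<\phi(\rho)=I(U;V)$ all three functions are infinite, so let $R\ge\phi(\rho)$. Take a uniform sign $W$, and obtain $U,V$ from it through independent binary symmetric channels with correlations $a$ and $\rho/a$. This shows that $K\le\Gamma\le\gamma_\rho$.

For the reverse inequality, let $U-(Q,W)-V$ and $J:=I(U;Q)+I(V;W|Q)\le R$. Put $\alpha=\E[U|Q,W]$ and $\beta=\E[V|Q,W]$. The Markov chain gives $\E[\alpha\beta]=\rho$ and
\[
\Sigma:=\E\big[\phi(\alpha)+\phi(\beta)\big]=I(U;QW)+I(V;QW)=I(UV;QW)+\phi(\rho).
\]

Fix any $a\in(\rho,\sqrt\rho)$, and take $b=\rho/a$ in Lemma~\ref{lem:ineq}. Given $(Q,W)$, draw $(U',V')$ from the distribution that attains $D(\alpha,\beta)$. Then $(U',Q,W)$ has the law of $(U,Q,W)$, and $(V',Q,W)$ has the law of $(V,Q,W)$. The chain rule and data processing give
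\begin{align*}
\E D(\alpha,\beta)&=I(U'V';W|Q)+\sum_qP_Q(q)\,\mathbb D(P_{U'V'|Q=q}\|P_\theta)\\
&\ge I(U;W|Q)+I(V;Q)=\Sigma-J .
\end{align*}
Hence $\E F(\alpha,\beta)\le\Sigma+\lambda J-\mu\rho$. Since $ab=\rho$, Lemma~\ref{lem:ineq} yields
\[
I(UV;QW)\ \ge\ \phi(a)+\phi(\rho/a)-\phi(\rho)+\lambda\big(\phi(a)-R\big).
\]
If $R<\phi(\sqrt\rho)$, let $\phi(a)$ decrease to $R$ and drop the last term, which is nonnegative. Otherwise let $a\uparrow\sqrt\rho$, so that $\lambda\to0$. In both cases $I(UV;QW)\ge\gamma_\rho(R)$.

\subsubsection{Derivatives of $F$}

A distribution $\pi$ with means $\alpha,\beta$ is determined by $\E_\pi[UV]$, which ranges over $[\,|\alpha+\beta|-1,\ 1-|\alpha-\beta|\,]$. This interval varies continuously, so $D$ and $F$ are continuous on the closed square. The function $F$ is invariant under $(\alpha,\beta)\mapsto(\beta,\alpha)$ and $(\alpha,\beta)\mapsto(-\alpha,-\beta)$. It therefore suffices to prove the lemma for $|\beta|\le\alpha<1$.

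In Lemma~\ref{lem:exp}, put $x=\tanh\xi$ and $y=\tanh\eta$. The minimizer and its means are
\[
\pi(u,v)=\frac{(1+\theta uv)(1+xu)(1+yv)}{4(1+\theta xy)},\qquad
\alpha=\frac{x+\theta y}{1+\theta xy},\qquad\beta=\frac{y+\theta x}{1+\theta xy}.
\]
Thus $\tau(\alpha)=\tau(x)+\tau(\theta y)$ and $\tau(\beta)=\tau(y)+\tau(\theta x)$. The covariance of the two signs under $\pi$ is $\theta(1-x^2)(1-y^2)/(1+\theta xy)^2$. Their correlation coefficient is
\[
c=\theta\sqrt{\frac{(1-x^2)(1-y^2)}{(1-\theta^2x^2)(1-\theta^2y^2)}}\in(0,1).
\]
Define $\omega=\sqrt{(1-\alpha^2)(1-\beta^2)}$ and
\[
t_\pm=\tau(x)\pm\tau(y),\qquad s_\pm=\tau(\theta x)\pm\tau(\theta y),\qquad d_\pm=\tau(\alpha)\pm\tau(\beta)=t_\pm\pm s_\pm .
\]
The identity $\sinh(\tau(p)\pm\tau(q))=(p\pm q)/\sqrt{(1-p^2)(1-q^2)}$ gives
\begin{equation}\label{eq:sinh}
\sinh s_\pm=c\sinh t_\pm,\qquad\alpha\pm\beta=\omega\sinh d_\pm .
\end{equation}

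Since $\nabla D=(\tau(x),\tau(y))$, the partial derivatives of $F$ are
\begin{equation}\label{eq:grad}
F_\alpha=\tau(\alpha)+\lambda\tau(\theta y)-\mu\beta,\qquad F_\beta=\tau(\beta)+\lambda\tau(\theta x)-\mu\alpha .
\end{equation}
By~\eqref{eq:sinh},
\begin{equation}\label{eq:gradpm}
F_\alpha\pm F_\beta=d_\pm\pm\big(\lambda s_\pm-\mu\omega\sinh d_\pm\big).
\end{equation}
With $\Delta=\operatorname{diag}(\sqrt{1-\alpha^2},\sqrt{1-\beta^2})$, Lemma~\ref{lem:exp} also gives
\[
\Delta\,\nabla^2F\,\Delta=(1+\lambda)\begin{pmatrix}1&0\\0&1\end{pmatrix}-\lambda\begin{pmatrix}1&c\\c&1\end{pmatrix}^{-1}-\mu\omega\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
This matrix has eigenvectors $(1,\pm1)$, with eigenvalues
\[
e_\pm=1\pm\Big(\frac{\lambda c}{1\pm c}-\mu\omega\Big).
\]

The point $(\alpha,\beta)=(b,a)$ corresponds to $(x,y)=(b,0)$. There $D=\phi(b)$, so $F(b,a)$ is the right-hand side of Lemma~\ref{lem:ineq}. By~\eqref{eq:grad} and the choice of $\lambda$ and $\mu$, we have $\nabla F(b,a)=0$. We must show that this critical point is a global minimizer.

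\subsubsection{The gradient controls the Hessian}

We claim that
\begin{equation}\label{eq:claim}
|\beta|<\alpha<1\ \text{ and }\ F_\alpha\ge|F_\beta|\quad\Longrightarrow\quad\nabla^2F\text{ is positive definite}.
\end{equation}
Since $\alpha\pm\beta=(1\pm\theta)(x\pm y)/(1+\theta xy)$, the first hypothesis gives $x>|y|$. So $t_\pm$, $s_\pm$ and $d_\pm$ are all positive. The second hypothesis says that both expressions in~\eqref{eq:gradpm} are nonnegative.

For the upper sign, $d_+=t_++s_+$ gives $\sinh d_+\ge\sinh t_++\sinh s_+$. Hence
\[
\mu\omega\le\frac{d_++\lambda s_+}{\sinh d_+}<1+\frac{\lambda\sinh s_+}{\sinh t_++\sinh s_+}=1+\frac{\lambda c}{1+c},
\]
that is, $e_+>0$.

For the lower sign, $t_-=d_-+s_-$ gives $\sinh t_--\sinh s_-\ge\sinh d_-\cosh s_-$. Hence
\[
\frac{c}{1-c}=\frac{\sinh s_-}{\sinh t_--\sinh s_-}\le\frac{\tanh s_-}{\sinh d_-}\le\frac{s_-}{\sinh d_-},
\]
and therefore
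\[
\mu\omega\ge\frac{\lambda s_--d_-}{\sinh d_-}>\frac{\lambda c}{1-c}-1 .
\]
That is, $e_->0$. This proves~\eqref{eq:claim}.

\subsubsection{From local to global}

By~\eqref{eq:grad}, $F_\alpha\ge\tau(\alpha)-\lambda\tau(\theta)-\mu$. Take any $r\in(b,1)$ close enough to $1$ that $F_\alpha>1$ whenever $\alpha=r$. For $0<\varepsilon<1$, consider
\[
G(\alpha,\beta)=F(\alpha,\beta)-\varepsilon\alpha\qquad\text{on the triangle}\qquad\mathcal T=\{|\beta|\le\alpha\le r\}.
\]
Call $z\in\mathcal T$ \emph{stationary} if $\nabla G(z)\cdot(z'-z)\ge0$ for all $z'\in\mathcal T$. Every minimizer of $G$ is stationary.

No boundary point is stationary. By symmetry, $F_\beta=\pm F_\alpha$ on the line $\beta=\pm\alpha$. The following directions stay in $\mathcal T$ and decrease $G$:
\begin{itemize}
\item on $\beta=\pm\alpha$ with $\alpha<r$, the direction $(1,\mp1)$, with derivative $-\varepsilon$;
\item on $\alpha=r$ with $|\beta|<r$, the direction $(-1,0)$, with derivative $\varepsilon-F_\alpha$;
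\item at $(r,\pm r)$, the direction $(-1,\mp1)$, with derivative $\varepsilon-2F_\alpha$.
\end{itemize}
At an interior stationary point, $F_\alpha=\varepsilon$ and $F_\beta=0$. By~\eqref{eq:claim}, every stationary point is therefore a strict local minimizer of $G$.

A mountain-pass argument now shows that there is only one. Let $\Lambda>0$ be a Lipschitz constant of $\nabla G$ on $\mathcal T$. Let $\Psi(z)$ be the Euclidean projection of $z-\nabla G(z)/\Lambda$ onto $\mathcal T$. The map $\Psi$ is continuous, and its fixed points are exactly the stationary points. The projection property gives $\nabla G(z)\cdot(\Psi(z)-z)\le-\Lambda\|\Psi(z)-z\|^2$. With the Lipschitz bound, this yields
\begin{equation}\label{eq:descent}
G(\Psi(z))\le G(z)-\tfrac\Lambda2\|\Psi(z)-z\|^2 .
\end{equation}

Suppose that $z_0\ne z_1$ are both stationary. Let $\ell$ be the least level for which they lie in one connected component $\mathcal E$ of $\{z\in\mathcal T:G(z)\le\ell\}$. A least level exists because a decreasing intersection of compact connected sets is connected. The set $\mathcal E$ has no isolated points, so every strict local minimizer in $\mathcal E$ has value below $\ell$. Every other point $z\in\mathcal E$ is not stationary, and~\eqref{eq:descent} gives $G(\Psi(z))<\ell$. Thus $G<\ell$ on the compact connected set $\Psi(\mathcal E)$, which contains $z_0$ and $z_1$. This contradicts the choice of $\ell$.

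Finally, \eqref{eq:claim} shows that $\nabla^2F(b,a)$ is invertible. By the inverse function theorem, for small $\varepsilon$ there are interior points $z_\varepsilon\to(b,a)$ with $\nabla F(z_\varepsilon)=(\varepsilon,0)$. The point $z_\varepsilon$ is the unique stationary point, so it minimizes $G$ on $\mathcal T$. Letting $\varepsilon\to0$ gives $F\ge F(b,a)$ on $\mathcal T$. Letting $r\to1$ proves Lemma~\ref{lem:ineq}, and with it Theorem~\ref{th:binary}.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:exact}}\label{sec:cor}

\subsubsection{Achievability}

Case (i) follows from Lemma~\ref{lem:sep} and Theorem~\ref{th:binary}.

In case (ii), let $\rho\le\sigma_1\sigma_2$. We can order $a$ and $\rho/a$ as $\rho_1,\rho_2$ with $\rho_j\le\sigma_j$. If $a=\sqrt\rho$, both equal $\sqrt\rho$. If $a=\sigma_j$, take $\rho_j=a$ and note that $\rho/a\le\sigma_{3-j}$.

Let $A,N_1',N_2'$ be signs with means $0$, $\rho_1/\sigma_1$ and $\rho_2/\sigma_2$. They are independent of each other, of the source and of the channel noise. Put
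\[
X=A\cdot U\cdot N_1',\qquad V=A\cdot Y\cdot N_2',\qquad W=U\cdot N_1'\cdot N_1 .
\]
Then $Z=A\cdot W$ and $V=W\cdot N_2\cdot N_2'$. The pair $(U,V)$ has the target law. The uniform sign $A$ is independent of $(U,W,V)$, so $Z$ is independent of $(U,V)$. Also $I(A;U)=I(A;Y)=0$. Lemma~\ref{lem:hybrid} with $k=1$ achieves every rate above
\[
I(A;U,V,Z)=\ln2-H(W|U,V)=I(U,V;W)=\phi(\rho_1)+\phi(\rho_2)-\phi(\rho).
\]

In case (iii), take $X=A\cdot U$ and $V=A\cdot Y=U\cdot N$, with $A$ as above. Then $(X,Z)$ is independent of $(U,V)$, and $I(A;U)=I(A;Y)=0$. Lemma~\ref{lem:hybrid} achieves every rate above $I(A;U,V,Z)=I(X;Z)$.

\subsubsection{Converse}

Apply Theorem~\ref{th:outer} with $K=\Gamma=\gamma_\rho$, a nonincreasing function.

In case (i), the cut $S=X$ has $I(XY;S|Z)=0$ and gives $R_0\ge\gamma_\rho(\kappa\Capa)$.

In case (ii), $I(X;Y)\le\phi(\sigma_1\sigma_2)$, so the cut $S=X$ rules out $\rho>\sigma_1\sigma_2$. The cut $S=Z$ has $I(XY;S|Z)=0$, $I(X;S)\le\phi(\sigma_1)$ and $I(S;Y)\le\phi(\sigma_2)$. Hence $R_0\ge\gamma_\rho(\phi(\min\{\sigma_1,\sigma_2\}))$, which is the stated value.

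In case (iii), use $S=X$. The bound is finite only if $I(X;Y)\ge\phi(\rho)=\Capa$, which forces $X$ to be uniform. It then reads
\[
R_0\ge\gamma_\rho(\phi(\rho))-H(X|Z)=\ln2-H(X|Z)=I(X;Z).
\]
This completes the proof.\hfill\IEEEQED

\end{document}
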